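# Minimax Prediction Error of Least Squares for Linear Systems with Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares (LS) is the standard method for fitting a linear dynamical system to one trajectory. With $n$ independent samples in dimension $d$, its prediction error is $d^2/n$. For a trajectory, the known bounds either need a system-dependent burn-in or contain the log-determinant of a Gramian, which makes them of order at least $d^3/n$ for some marginally stable systems. This paper removes the log-determinant. For standard Gaussian noise and every transition matrix, the expected in-sample prediction error of LS is at most $Cd^2/n+2h$, where $C$ is absolute and $h$ is the sum of the log-moduli of the explosive eigenvalues. No condition is placed on the norm, the Jordan structure or the initial state. For subgaussian noise, a high-probability bound holds with one extra logarithm. We also prove that the minimax prediction error over systems of spectral radius at most $r$ is $d\min\{1,d/n+\log^+r\}$, up to absolute constants. Hence LS is minimax optimal for every $r$.

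## 1. Introduction

Learning a linear system $x_{t+1}=Ax_t+w_t$ from a single trajectory is a basic problem in system identification, time series analysis and reinforcement learning. It is also the simplest regression problem in which past noises generate future regressors. A central question is how much this dependence costs.

The asymptotic theory of the least-squares (LS) estimate is classical (Lai and Wei, 1983), and the finite-sample theory is surveyed by Tsiamis et al. (2023). For strictly stable systems, the rates of independent data are recovered after a burn-in (Jedra and Proutiere, 2020; Ziemann and Tu, 2022; Zhou and Tu, 2026). This burn-in depends on the system and is unbounded over the stable class.

Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) gave bounds that need no mixing and allow eigenvalues on the unit circle. Such bounds rest on self-normalized martingale estimates, like that of Abbasi-Yadkori et al. (2011). They pay a term such as $\log\det(\Gamma_n\Gamma_k^{-1})$, where $\Gamma_k=\sum_{t<k}A^t(A^t)^\top$ and $k\le n/d$. For a Jordan block with eigenvalue one and large $k$, this term is about $d^2\log(n/k)$. It is paid for each of the $d$ output coordinates. The resulting bounds on the prediction error and the squared Frobenius error are therefore at least $d^3/n$, whereas independent data give $d^2/n$. To our knowledge, it has been open which order is correct.

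Explosive systems have been analyzed when every explosive eigenvalue has geometric multiplicity one (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019). Without this condition, LS can be inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013). Simchowitz et al. (2018) asked for matching upper and lower bounds, and for one analysis that covers both stable and unstable modes.

We settle these questions for the in-sample prediction error. The contributions are as follows.

1. For Gaussian noise, the expected error of LS is at most $Cd^2/n+2\sum_i\log^+|\lambda_i(A)|$, for every $A$ and $n$.
2. For subgaussian noise, a high-probability bound of the same form holds with a factor $\log(4d/\delta)$.
3. With well-conditioned Gaussian noise, LS identifies every non-explosive system to Frobenius accuracy $\varepsilon\le1$ from $O(d^2/\varepsilon^2)$ steps.
4. A matching lower bound holds for all estimators, even when the noise law is known. For $n\gg d$, the rate of independent data is attainable exactly up to spectral radius $1+O(d/n)$.

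The proofs use no martingale inequality. The LS residual is the noise passed through a filter of degree at most $d$, and Bode's sensitivity integral limits how much such a filter can attenuate white noise. We show that fitting the filter to the data amounts to exempting $O(d)$ frequencies from this integral, and that each exempted frequency is worth only $O(d)$.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\sigma_j(M)$ for the $j$th largest singular value, $\rho(M)$ for the spectral radius, $M^*$ for the conjugate transpose, and $P_M$ for the orthogonal projection onto the column space. Also, $\log^+x=\log\max\{x,1\}$. The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

## 2. Problem setting

We observe the states $x_0,\dots,x_n\in\mathbb R^d$ of
$$x_{t+1}=Ax_t+Bw_t,\qquad t=0,\dots,n-1,\tag{1}$$
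where $A,B\in\mathbb R^{d\times d}$ are unknown. The LS estimate $\hat A$ is any minimizer of $\sum_t\|x_{t+1}-\hat Ax_t\|^2$. Its prediction error is
$$\mathcal E=\frac1n\sum_{t=0}^{n-1}\|(\hat A-A)x_t\|^2 .$$
This is the squared distance of $\hat A$ from $A$ in the metric of the sample covariance, which is the metric used for confidence ellipsoids.

Let $X,W\in\mathbb R^{n\times d}$ have rows $x_t^\top$ and $w_t^\top$, for $0\le t<n$. The normal equations give $X(\hat A-A)^\top=P_XWB^\top$, so
$$n\mathcal E\le\|B\|^2\mathcal G,\qquad 
\mathcal G=\|P_XW\|_F^2=\max_{\Delta}\sum_t\big(\|w_t\|^2-\|w_t-\Delta x_t\|^2\big).\tag{2}$$
Our bounds depend on $A$ only through its topological entropy
$$h(A)=\sum_{i=1}^d\log^+|\lambda_i(A)|,$$
which is zero when $\rho(A)\le1$.

### 2.1 Assumptions

**Assumption 1.** *The vectors $w_t$ are independent and centered, with $\mathbb Ew_tw_t^\top=I$ and $\mathbb E\exp(u^\top w_t)\le\exp(K^2\|u\|^2/2)$ for all $u\in\mathbb R^d$.*

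Necessarily $K\ge1$. The noises need not have a density, independent coordinates or a common law. The bound without logarithms uses the following special case.

**Assumption 2.** *The vectors $w_t$ are independent and standard Gaussian.*

Nothing is assumed about $A$, $B$ or $x_0$. In particular, $B$ may be singular, and $x_0$ may depend on the noises. Systems with white inputs and linear state feedback take the form (1) after the input is appended to the state.

## 3. Least squares in the frequency domain

Let $\mathbb U=\{z\in\mathbb C:z^n=1\}$. Unless indicated otherwise, sums over $z$ run over $\mathbb U$. The unitary Fourier transform of a sequence $v_0,\dots,v_{n-1}$ is $\hat v_z=n^{-1/2}\sum_tz^{-t}v_t$.

In proving upper bounds on $\mathcal G$, we may assume that $A$ has no eigenvalue in $\mathbb U$. Otherwise, replace $A$ by $\theta A$, keep $x_0$ and the noises, and let $\theta\uparrow1$. By (2), $\mathcal G$ is lower semicontinuous in $X$, and $h(\theta A)\le h(A)$. Fatou's lemma then transfers both expectation bounds and tail bounds to $A$.

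We split the state into a periodic part and a transient, as is usual in frequency-domain identification (Pintelon et al., 1997). Since $I-A^n$ is invertible, (1) has a unique solution $\tilde x_t$ with $\tilde x_n=\tilde x_0$. Its Fourier transform is $H(z)\hat w_z$, where
$$H(z)=(zI-A)^{-1}B .$$
The transient is $x_t-\tilde x_t=A^t\xi$, with $\xi=x_0-\tilde x_0$. By the Cayley–Hamilton theorem, there are deterministic vectors $\kappa_t\in\mathbb R^d$ such that
$$A^t\xi=[\,\xi,\ A\xi,\ \dots,\ A^{d-1}\xi\,]\,\kappa_t .$$
Thus the column space of $X$ is contained in that of the extended regressors $(\tilde x_t,\kappa_t)$. Their Fourier transform is
$$\zeta_z=\begin{bmatrix}H(z)\hat w_z\\ \hat\kappa_z\end{bmatrix}\in\mathbb C^{2d}.$$

To avoid singular matrices, we add a ridge penalty $\gamma>0$ and define
$$\mathcal G_\gamma=\sum_z\|\hat w_z\|^2-\min_{\Theta\in\mathbb C^{d\times2d}}\Big\{\sum_z\|\hat w_z-\Theta\zeta_z\|^2+\gamma\|\Theta\|_F^2\Big\}.\tag{3}$$
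This quantity is nonnegative and increases as $\gamma\downarrow0$. By Parseval's identity, its limit is at least $\mathcal G$. It therefore suffices to bound the mean, or the upper tail, of $\mathcal G_\gamma$ uniformly in $\gamma$.

## 4. Sample complexity of least squares

**Theorem 1.** *Under Assumption 2, for all $d,n\ge1$ and all $A,B,x_0$,*
$$\mathbb E\,\mathcal G\le Cd^2+2nh(A),\qquad\text{hence}\qquad
\mathbb E\,\mathcal E\le\|B\|^2\Big(\frac{Cd^2}{n}+2h(A)\Big).$$

If $X$ had full column rank and were independent of $W$, then $\mathbb E\,\mathcal G$ would equal $d^2$. So dependence costs only an absolute factor whenever $h(A)\le d^2/n$. This includes all systems with $\rho(A)\le1+d/n$.

*Proof.* We use two lemmas. The first is deterministic. It extends the discrete-time Bode sensitivity inequality (Sung and Hara, 1988) to weighted sums over a grid.

**Lemma 1.** *Suppose that $A$ has no eigenvalue in $\mathbb U$. For all $\Delta\in\mathbb C^{d\times d}$ and all weights $\omega_z\in[0,1]$,*
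$$\sum_z\omega_z\|I-\Delta H(z)\|_F^2\ \ge\ nd-2nh(A)-C_0\,d\Big(d+\sum_z(1-\omega_z)\Big),$$
*where $C_0$ is an absolute constant.*

Lemma 1 is proved in Section 4.1. The second lemma, proved in Section 4.2, accounts for the fact that the filter is fitted to the noise.

**Lemma 2.** *Under Assumption 2, let $\Theta$ be the minimizer in (3), and let $\Delta$ consist of its first $d$ columns. There are random weights $\omega_z\in[0,1]$ such that*
$$\mathbb E\sum_z\|\hat w_z-\Theta\zeta_z\|^2\ge\mathbb E\sum_z\omega_z\|I-\Delta H(z)\|_F^2,\qquad
\mathbb E\sum_z(1-\omega_z)\le48d .$$

Lemma 1 holds for every realization of $\Delta$ and $\omega$. Hence the minimum in (3) has expectation at least $nd-2nh(A)-49C_0d^2$. Since $\mathbb E\sum_z\|\hat w_z\|^2=nd$, we obtain $\mathbb E\,\mathcal G_\gamma\le49C_0d^2+2nh(A)$. Letting $\gamma\downarrow0$ completes the proof. ∎

A bound on the parameter error follows.

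**Corollary 1.** *Under Assumption 2, let $\rho(A)\le1$, let $B$ be invertible, and let $0<\varepsilon\le1$. If $n\ge C\|B\|^2\|B^{-1}\|^2d^2/\varepsilon^2$, then $\|\hat A-A\|_F\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Let $X',W'$ consist of the first $n-1$ rows of $X,W$. The last $n-1$ rows of $X$ form $X'A^\top+W'B^\top$. Multiplying this matrix by $I-P_{X'}$ shows that
$$\sigma_d(X)\ge\big(\sigma_d(W')-\|P_{X'}W'\|_F\big)\,\sigma_d(B).$$
By Theorem 1 and Markov's inequality, $\|P_{X'}W'\|_F$ and $\|P_XW\|_F$ are both $O(d)$ with probability at least $0.95$. Also, $\sigma_d(W')\ge\frac34\sqrt n$ with probability at least $0.95$. On these events $\sigma_d(X)\ge\frac12\sqrt n\,\sigma_d(B)$. The claim follows from $\|\hat A-A\|_F\le\|B\|\,\|P_XW\|_F/\sigma_d(X)$. ∎

The next theorem does not require Gaussian noise.

**Theorem 2.** *Under Assumption 1, for all $d,n\ge1$, all $A,B,x_0$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
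$$\mathcal E\le\|B\|^2\Big(\frac{CK^6d^2\log(4d/\delta)}{n}+8h(A)\Big).$$

For non-explosive systems with known bounds on $K$ and $\|B\|$, this gives a confidence ellipsoid around $\hat A$ whose radius depends neither on $A$ nor on the data.

*Proof.* Put $\ell=\log(4d/\delta)$. The stacked noise vector $w\in\mathbb R^{nd}$ is $K$-subgaussian. By Hsu et al. (2012), for a fixed matrix $0\preceq M\preceq I$,
$$\mathbb P\big(w^\top Mw>K^2(2\operatorname{tr}M+3\ell)\big)\le e^{-\ell}.\tag{4}$$
If $n\le CK^4(d+\ell)$, the theorem follows from (4) and $\mathcal G\le\|w\|^2$. We assume from now on that $n$ is larger.

We first make all leverages small by down-weighting a few frequencies. This is a block version of the reweighting lemma of Cohen et al. (2015). Let $\eta=c/(K^4\ell)$ and $M_z=\mathbb E\zeta_z\zeta_z^*$. Choose $q\in(0,1]^{\mathbb U}$ to maximize
$$\eta\sum_z\log q_z-\log\det G,\qquad G=\gamma I+\sum_zq_zM_z .$$
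A maximizer exists, since the objective tends to $-\infty$ as $\min_zq_z\to0$. The optimality conditions give $q_z\operatorname{tr}(G^{-1}M_z)\le\eta$, with equality on $F=\{z:q_z<1\}$. These numbers sum to at most $2d$, so $|F|\le2d/\eta$. The weights $q_z$ are deterministic.

Set $\hat G=\gamma I+\sum_zq_z\zeta_z\zeta_z^*$ and $S=\sum_zq_z\zeta_z\hat w_z^*$. Weighting the squared residuals by $q_z$ can only decrease the minimum in (3). Solving the weighted problem gives
$$\mathcal G_\gamma\le\sum_{z\in F}\|\hat w_z\|^2+\|\hat G^{-1/2}S\|_F^2 .\tag{5}$$
By (4), the first term is at most $CK^6d^2\ell$ with probability at least $1-e^{-\ell}$.

Next, consider the expectation of the weighted objective at a fixed $\Theta=[\Delta,\Delta']$. Since $\mathbb E\hat w_z=0$ and $\mathbb E\hat w_z\hat w_z^*=I$, it is at least $\sum_zq_z\|I-\Delta H(z)\|_F^2$. Its minimum over $\Theta$ equals $d\sum_zq_z-\|G^{-1/2}\mathbb ES\|_F^2$. Lemma 1 therefore yields
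$$\|G^{-1/2}\mathbb ES\|_F^2\le2nh(A)+C_0d(d+|F|).\tag{6}$$
The fluctuations are controlled by the following lemma, proved in Section 4.3.

**Lemma 3.** *Under Assumption 1, let $\alpha_z=L_z\hat w_z+k_z\in\mathbb C^{2d}$, with deterministic $L_z$ and $k_z$. Suppose that $\sum_z\mathbb E\alpha_z\alpha_z^*\preceq I$ and $\mathbb E\|\alpha_z\|^2\le\eta$ for all $z$. Let $q_z\in[0,1]$ be deterministic, and let $\ell\ge\log(4d)$, $\eta\ell\le1$ and $n\ge d+\ell$. Then, with probability at least $1-3e^{-\ell}$,*
$$\Big\|\sum_z(\alpha_z\alpha_z^*-\mathbb E\alpha_z\alpha_z^*)\Big\|\le CK^2\Big(\sqrt{\eta\ell}+\sqrt{\tfrac{d+\ell}{n}}\Big),$$
$$\Big\|\sum_z\sqrt{q_z}\,(\alpha_z\hat w_z^*-\mathbb E\alpha_z\hat w_z^*)\Big\|\le CK^2\sqrt{d\ell}.$$

Apply Lemma 3 to $\alpha_z=\sqrt{q_z}\,G^{-1/2}\zeta_z$. With suitable constants in the choice of $\eta$ and in the lower bound on $n$, the first inequality gives $\hat G\succeq G/2$. Since $S$ has $d$ columns, the second gives $\|G^{-1/2}(S-\mathbb ES)\|_F^2\le CK^4d^2\ell$. Together with (6),
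$$\|\hat G^{-1/2}S\|_F^2\le4\|G^{-1/2}\mathbb ES\|_F^2+4\|G^{-1/2}(S-\mathbb ES)\|_F^2\le8nh(A)+CK^4d^2\ell .$$
The total failure probability is at most $4e^{-\ell}\le\delta$. Substituting into (5) and letting $\gamma\downarrow0$ completes the proof. ∎

### 4.1 Proof of Lemma 1

Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $A$ and $A+B\Delta$, respectively. Then
$$f(z)=\det(I-\Delta H(z))=\prod_{i=1}^d\frac{z-\mu_i}{z-\lambda_i}.$$
For each of these $2d$ eigenvalues, choose a nearest point of $\mathbb U$ and set its weight to zero. This does not increase the left side of the lemma, and it adds at most $2d$ to $m=\sum_z(1-\omega_z)$. So it suffices to prove the lower bound $nd-2nh(A)-Cdm$ for the new weights. Now $m\ge1$. We may assume $2\lceil m\rceil\le n$, since otherwise $n<4m$ and the bound is trivial.

*Step 1: moving the missing weight to nearby frequencies.* For $y\in\mathbb U$, let $I_y$ be the arc of $2\lceil m\rceil$ consecutive points of $\mathbb U$ starting at $y$. Its total weight satisfies $\omega(I_y)\ge m$. Define
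$$\pi_y(z)=\frac{\omega_z\mathbf 1\{z\in I_y\}}{\omega(I_y)},\qquad
\psi_z=\omega_z+\sum_y(1-\omega_y)\pi_y(z).$$
Each $\pi_y$ is a probability vector, and therefore
$$\omega_z\le\psi_z\le2\omega_z,\qquad\sum_z\psi_z=n,\qquad\sum_z(\psi_z-\omega_z)=m.\tag{7}$$
In sums weighted by $\psi$, we omit the terms with $\psi_z=0$.

*Step 2: the logarithmic potential of $\psi$.* We claim that each $\mu\in\{\lambda_1,\dots,\lambda_d,\mu_1,\dots,\mu_d\}$ satisfies
$$\Big|\sum_z\psi_z\log|z-\mu|-n\log^+|\mu|\Big|\le Cm.\tag{8}$$
The case $\mu=0$ is trivial. If $|\mu|>1$, then $|z-\mu|=|\mu|\,|z-1/\bar\mu|$, and $1/\bar\mu$ has the same nearest grid points as $\mu$. So we may assume $0<|\mu|\le1$. After a rotation of the grid, the chosen nearest point is $1$. Thus $\psi_1=0$ and $|\arg\mu|\le\pi/n$.

Put $s=1-m/n\in[\frac12,1)$ and $u(z)=\log|z-s\mu|$. Since $s^n\le1/e$,
$$\Big|\sum_zu(z)\Big|=\big|\log|1-(s\mu)^n|\,\big|\le1 .$$
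We have $|z-s\mu|\ge m/n$ on $\mathbb U$, and $|z-y|\le8\pi m/n$ for $z\in I_y$. Hence $|u(z)-u(y)|\le\log(1+8\pi)<4$ for $z\in I_y$, and
$$\Big|\sum_z(\psi_z-1)u(z)\Big|=\Big|\sum_y(1-\omega_y)\sum_z\pi_y(z)\big(u(z)-u(y)\big)\Big|\le4m .$$

It remains to compare $u(z)$ with $\log|z-\mu|$ for $z=e^{2\pi ij/n}$, where $1\le|j|\le n/2$. Let $a=n(1-|\mu|)$. The angle between $z$ and $\mu$ is at least $\pi|j|/n$, so $n|z-\mu|\ge\max\{a,|j|\}$. We also have
$$|z-s\mu|^2=s|z-\mu|^2+(1-s)(1-s|\mu|^2),\qquad 1-s|\mu|^2\le\frac{m+2a}{n}.$$
It follows that
$$2\big|u(z)-\log|z-\mu|\,\big|\le\log\frac1s+\log\Big(1+\frac{4m(m+2a)}{a^2+j^2}\Big)
\le\frac{2m}{n}+\log\Big(1+\frac{4m^2}{j^2}\Big)+\frac{8ma}{a^2+j^2}.$$
The last two terms are nonincreasing in $|j|$. Their integrals over $(0,\infty)$ are $2\pi m$ and at most $4\pi m$. So the sum over $z\neq1$ is at most $Cm$. Since $\psi_z\le2$ and $\psi_1=0$, this proves (8).

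*Step 3: from the determinant to the Frobenius norm.* Applying (8) to all $\mu_i$ and $\lambda_i$ gives
$$\sum_z\psi_z\log|f(z)|\ge-nh(A)-Cdm .$$
Suppose $\omega_z>0$. Then $f(z)\ne0$. For each singular value $\sigma$ of $I-\Delta H(z)$, the inequality $x\ge1+\log x$ gives
$$\omega_z\sigma^2\ge\psi_z\big(1+\log\sigma^2-\log(\psi_z/\omega_z)\big).$$
Summing over the singular values and over $z$, we obtain
$$\sum_z\omega_z\|I-\Delta H(z)\|_F^2\ge nd+2\sum_z\psi_z\log|f(z)|-d\sum_z\psi_z\log\frac{\psi_z}{\omega_z}.$$
By (7), $\psi_z\log(\psi_z/\omega_z)\le2(\psi_z-\omega_z)$, so the last sum is at most $2m$. The lemma follows. ∎

### 4.2 Proof of Lemma 2

We use a leave-one-out argument with leverage-dependent weights, in the spirit of Forster and Warmuth (2002). The observations left out are frequencies.

Partition $\mathbb U$ into classes $J=\{z,\bar z\}$ of size one or two. Under Assumption 2, the families $(\hat w_z)_{z\in J}$ are Gaussian and independent across classes. Fix $J$, and let $\mathbb E_J$ denote expectation given all other classes. Let $\Theta_J$ be the minimizer in (3) when the frequencies in $J$ are deleted. Define
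$$V=\gamma I+\sum_z\zeta_z\zeta_z^*,\qquad V_J=V-\sum_{z\in J}\zeta_z\zeta_z^*,$$
and the following matrices with $|J|$ columns:
$$\Xi=V_J^{-1/2}[\zeta_z]_{z\in J},\qquad D=[\hat w_z-\Theta_J\zeta_z]_{z\in J},\qquad\tilde D=[\hat w_z-\Theta\zeta_z]_{z\in J}.$$
Subtracting the normal equations of the two problems gives
$$\Theta-\Theta_J=\tilde D\,\Xi^*V_J^{-1/2},\qquad\text{and hence}\qquad\tilde D=D(I+\Xi^*\Xi)^{-1}.\tag{9}$$

Put $s=\|\Xi\|_F^2$, $b=\mathbb E_Js$ and $v=\mathbb E_J\|D\|_F^2$. For $z\in J$, define
$$\omega_z=(1+3b)^{-4}.$$
This weight depends only on the other classes. Given those classes, $\Xi$ and $D$ are Gaussian. Every Gaussian vector $g$, centered or not, satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. With the Cauchy–Schwarz inequality, this yields
$$\mathbb E_Js^2\le3b^2,\qquad\mathbb E_J\big[s\|D\|_F^2\big]\le3bv.\tag{10}$$

*The residuals.* By (9), $\|D\|_F/(1+s)\le\|\tilde D\|_F\le\|D\|_F$. Apply Jensen's inequality to the convex decreasing function $(1+s)^{-2}$, under the law with density $\|D\|_F^2/v$. By (10),
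$$\mathbb E_J\|\tilde D\|_F^2\ge v\,(1+3b)^{-2}.\tag{11}$$
This also holds trivially when $v=0$.

*The filter.* Let $\bar H(z)\in\mathbb C^{2d\times d}$ be $H(z)$ with $d$ zero rows appended, so that $\Delta H(z)=\Theta\bar H(z)$. Keeping only the variance parts of $v$ and $b$, we get
$$\sum_{z\in J}\|I-\Theta_J\bar H(z)\|_F^2\le v,\qquad\sum_{z\in J}\|V_J^{-1/2}\bar H(z)\|_F^2\le b .$$
By (9) and (10),
$$\mathbb E_J\sum_{z\in J}\|(\Theta-\Theta_J)\bar H(z)\|_F^2\le b\,\mathbb E_J\big[s\|D\|_F^2\big]\le3b^2v .$$
Minkowski's inequality now gives
$$\mathbb E_J\sum_{z\in J}\|I-\Delta H(z)\|_F^2\le v\,(1+3b)^2 .$$
Comparing with (11), we conclude that
$$\mathbb E_J\|\tilde D\|_F^2\ge\mathbb E_J\sum_{z\in J}\omega_z\|I-\Delta H(z)\|_F^2 .$$
Taking expectations and summing over $J$ proves the first claim.

*The weights.* The leverage of the class $J$ is
$$p_J=\sum_{z\in J}\zeta_z^*V^{-1}\zeta_z=\operatorname{tr}\big(\Xi^*(I+\Xi\Xi^*)^{-1}\Xi\big)\ge\frac{s}{1+s},$$
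and $\sum_Jp_J\le2d$. By Cauchy–Schwarz, $b^2\le\mathbb E_J[s/(1+s)]\,\mathbb E_J[s(1+s)]$. With (10), this gives $\mathbb E_Jp_J\ge b/(1+3b)$. Therefore, for $z\in J$,
$$1-\omega_z\le\frac{12b}{1+3b}\le12\,\mathbb E_Jp_J .$$
Since $|J|\le2$, we obtain $\mathbb E\sum_z(1-\omega_z)\le48d$. ∎

### 4.3 Proof of Lemma 3

Both matrices have the form $Y=\sum_z(\alpha_z\beta_z^*-\mathbb E\alpha_z\beta_z^*)$, with $\beta_z=N_z\hat w_z+l_z$. In the first case $\beta_z=\alpha_z$, and in the second $\beta_z=\sqrt{q_z}\,\hat w_z$. With $\Sigma=W^\top W/n$, write $Y=Y_0+Y_1+Y_2+Y_3$, where
$$Y_0=\sum_zL_z(\Sigma-I)N_z^*,\qquad Y_1=\sum_zL_z(\hat w_z\hat w_z^*-\Sigma)N_z^*,$$
$$Y_2=\sum_zL_z\hat w_zl_z^*,\qquad Y_3=\sum_zk_z\hat w_z^*N_z^* .$$

With probability at least $1-e^{-\ell}$, we have $\|\Sigma-I\|\le CK^2\sqrt{(d+\ell)/n}$ (Vershynin, 2018, Theorem 4.6.1). Since $\sum_zL_zL_z^*\preceq I$,
$$\|Y_0\|\le\|\Sigma-I\|\,\Big\|\sum_zN_zN_z^*\Big\|^{1/2}.$$
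The last factor is at most $1$ in the first case and $\sqrt n$ in the second. So $Y_0$ satisfies the claimed bounds.

For the other terms, we bound $\|Y_i\|_{L^\ell}=(\mathbb E\|Y_i\|^\ell)^{1/\ell}$ by reducing to independent Gaussian frequencies.

*Decoupling.* We have $Y_1=\sum_{s\ne t}\mathcal B_{st}(w_s,w_t)$, for the bilinear maps
$$\mathcal B_{st}(x,y)=\frac1n\sum_zz^{t-s}L_zxy^\top N_z^* .$$
For a uniformly random set $\mathcal I$ of time indices, $Y_1=4\,\mathbb E_{\mathcal I}\sum_{s\in\mathcal I,\,t\notin\mathcal I}\mathcal B_{st}(w_s,w_t)$. For fixed $\mathcal I$, the second argument can be replaced by an independent copy $w'_t$ without changing the law. The resulting sum is the conditional expectation of $\sum_{s,t}\mathcal B_{st}(w_s,w_t')$ given $(w_s)_{s\in\mathcal I}$ and $(w'_t)_{t\notin\mathcal I}$. By Jensen's inequality,
$$\|Y_1\|_{L^\ell}\le4\Big\|\sum_zL_z\hat w_z(\hat w'_z)^*N_z^*\Big\|_{L^\ell}.$$

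*Gaussian comparison.* Let $w$ be a centered $K$-subgaussian vector, $g$ a standard Gaussian vector, $\phi$ a seminorm and $p\ge1$. Then
$$(\mathbb E\phi(w)^p)^{1/p}\le CK(\mathbb E\phi(g)^p)^{1/p}.$$
This is the moment form of Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). We apply it to $w$ and then to $w'$. By Jensen's inequality, adding independent Gaussian imaginary parts does not decrease the moments. The Fourier transform preserves the standard complex Gaussian law.

Consequently, each of $\|Y_1\|_{L^\ell}$, $\|Y_2\|_{L^\ell}$ and $\|Y_3\|_{L^\ell}$ is at most $CK^2\|\sum_za_zb_z^*\|_{L^\ell}$, where $(a_z,b_z)$ is, respectively,
$$(L_zg_z,\ N_zg_z'),\qquad(L_zg_z,\ l_z),\qquad(k_z,\ N_zg'_z).$$
Here all $g_z,g_z'$ are independent standard complex Gaussian vectors.

*Matrix concentration.* We use Theorem 6.2 of Tropp (2012). Let $T_z$ be independent centered Hermitian matrices of size at most $4d$, with $\mathbb ET_z^p\preceq\frac{p!}{2}\nu^{p-2}\mathbb ET_z^2$ for all integers $p\ge2$. Then
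$$\mathbb P\Big(\lambda_{\max}\Big(\sum_zT_z\Big)\ge t\Big)\le4d\exp\Big(-\frac{t^2/2}{v+\nu t}\Big),\qquad v=\Big\|\sum_z\mathbb ET_z^2\Big\|.$$
Take $T_z=\begin{bmatrix}0&a_zb_z^*\\ b_za_z^*&0\end{bmatrix}$. Its odd moments vanish. A vector $a$ that is deterministic or circular Gaussian satisfies
$$\mathbb E\|a\|^{2j-2}aa^*\preceq j!\,(\mathbb E\|a\|^2)^{j-1}\,\mathbb Eaa^*,$$
by the inequalities of Hölder and Minkowski. Since $(j!)^2\le(2j)!/2$, the moment condition holds with $\nu^2=\max_z\mathbb E\|a_z\|^2\,\mathbb E\|b_z\|^2$. Moreover,
$$\mathbb ET_z^2=\operatorname{diag}\big(\mathbb E\|b_z\|^2\,\mathbb Ea_za_z^*,\ \ \mathbb E\|a_z\|^2\,\mathbb Eb_zb_z^*\big).$$

In the first case $\nu\le\eta$ and $v\le\eta$. This is the bound of the matrix variance by the largest leverage, used for fixed regressors by Szentpéteri and Csáji (2026). In the second case $\nu\le\sqrt{\eta d}$ and $v\le2d$, because $\sum_z\mathbb E\|a_z\|^2\le2d$.

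Integrating the tail bound gives $\|\sum_za_zb_z^*\|_{L^\ell}\le C(\sqrt{v\ell}+\nu\ell)$. As $\eta\ell\le1$, this is at most $C\sqrt{\eta\ell}$ in the first case and $C\sqrt{d\ell}$ in the second. Markov's inequality for $\|Y_1+Y_2+Y_3\|^\ell$, applied once in each case, completes the proof. ∎

## 5. Minimax optimality of least squares

In this section Assumption 2 holds, and the learner knows that $B=I$ and $x_0=0$. For a class $\mathcal A$ of matrices, define
$$\mathcal M(\mathcal A)=\inf_{m}\ \sup_{A\in\mathcal A}\ \mathbb E\,\frac1n\sum_{t=0}^{n-1}\|m_t-Ax_t\|^2 .$$
Each $m_t$ may be any measurable function of the whole trajectory. It need not have the form $\hat Ax_t$.

**Theorem 3.** *(a) For all $d\ge12$, $n\ge2$ and $r\ge0$,*
$$c\,d\min\Big\{1,\frac dn+\log^+r\Big\}\le\mathcal M\big(\{A:\rho(A)\le r\}\big)\le C\,d\min\Big\{1,\frac dn+\log^+r\Big\},$$
*and LS attains the upper bound.*

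*(b) There are absolute constants $d_0,C_1,c_1>0$ such that, if $d\ge d_0$ and $C_1d/n\le\log r\le c_1\sqrt{d/n}$, the lower bound already holds over symmetric matrices with $\|A\|\le r$.*

For any fixed $r>1$, no estimator has a uniformly vanishing prediction error. The proof of (a) uses matrices of large norm. Part (b) shows that the transition at $r=1+\Theta(d/n)$ also occurs for symmetric matrices of norm close to one.

*Proof.* The upper bound follows from Theorem 1, together with $h(A)\le d\log^+r$ and $\mathcal G\le\|W\|_F^2$. In the lower bounds, we pad matrices with zeros to size $d\times d$. The added coordinates are independent noise and carry no information.

Let $p=\lfloor d/2\rfloor$, and consider the nilpotent matrices $A=\begin{bmatrix}0&0\\ \Theta&0\end{bmatrix}$ with $\Theta\in\mathbb R^{p\times p}$. The first block of the state is white noise. Given that block, the task is to estimate a standard Gaussian mean that ranges over a known subspace of dimension $p\min\{p,n-1\}$. Under Gaussian priors on $\Theta$ with growing variance, the Bayes risk tends to this dimension. Hence, for every $r\ge0$,
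$$\mathcal M(\{A:\rho(A)\le r\})\ge c\,d\min\{1,d/n\}.$$
This proves (a) when $\min\{1,\log^+r\}<d/n$. The remaining claims follow from two lemmas, proved in Sections 5.1 and 5.2.

**Lemma 4.** *If $d\ge12$ and $d/n\le\tau\le1$, then $\mathcal M(\{A:\rho(A)\le e^\tau\})\ge c\,d\tau$.*

**Lemma 5.** *If $d\ge d_0$ and $C_1d/n\le\tau\le c_1\sqrt{d/n}$, then $\mathcal M(\{A=A^\top:\|A\|\le e^\tau\})\ge c\,d\tau$.*

Take $\tau=\min\{1,\log^+r\}$ in Lemma 4 and $\tau=\log r$ in Lemma 5. ∎

Both lemmas use the classical fact that Gaussian autoregressions with reciprocal roots have proportional spectra. This fact also underlies the inconsistency of LS studied by Nielsen (2008) and Phillips and Magdalinos (2013). We hide the explosive directions with a *random reflection* of $\mathbb R^{2k}$, that is, a matrix $R=O\operatorname{diag}(I_k,-I_k)O^\top$ with $O$ Haar distributed. Note that $R=R^\top$ and $R^2=I$.

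### 5.1 Proof of Lemma 4

Let $k=\lfloor d/4\rfloor\ge3$, and let $R$ be a random reflection of $\mathbb R^{2k}$. For a known number $M>0$, set
$$A=\begin{bmatrix}\tau R&M^{-1}I\\ MI&0\end{bmatrix}.$$
The eigenvalues solve $\lambda^2\mp\tau\lambda-1=0$, so $\rho(A)=\tau/2+\sqrt{1+\tau^2/4}\le e^\tau$.

Let $y_t$ be the first block of the state, and let $g_t,g_t'$ be the two blocks of the noise. The second block of $x_{t+1}$ is $My_t+g'_t$. Thus observing the trajectory is equivalent to observing $(y,g')$, where
$$y_{t+1}=\tau Ry_t+y_{t-1}+M^{-1}g'_{t-1}+g_t,\qquad y_0=y_{-1}=g'_{-1}=0 .$$
The first block of $Ax_t$ is $\tau Ry_t$ plus an observed vector. Hence $n\mathcal M$ is at least the Bayes risk of estimating $(\tau Ry_t)_{t<n}$ from $(y,g')$ in squared loss.

As $M\to\infty$, the density of $(y,g')$ converges at every point, uniformly in $R$. The Bayes risk is the integral of the marginal density times the posterior variance, and both factors converge pointwise. By Fatou's lemma, it suffices to bound the Bayes risk in the limit model. There $g'$ is uninformative, and $y_{t+1}=\tau Ry_t+y_{t-1}+g_t$.

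In the limit model, the terms of the log-likelihood that contain $R$ telescope:
$$\sum_{t=0}^{n-1}\|y_{t+1}-y_{t-1}-\tau Ry_t\|^2=\sum_{t=0}^{n-1}\big(\|y_{t+1}-y_{t-1}\|^2+\tau^2\|y_t\|^2\big)-2\tau\,y_n^\top Ry_{n-1}.\tag{12}$$
Reveal $Ry_{n-1}$ and $Ry_n$ to the learner, which cannot increase the Bayes risk. The space
$$\mathcal S=\operatorname{span}\{y_{n-1},y_n,Ry_{n-1},Ry_n\}$$
is invariant under $R$, and the action of $R$ on it is now known. Almost surely, $\mathcal S$ meets each eigenspace of $R$ in dimension two. Let $\Pi$ be the projection onto $\mathcal S^\perp$. Then $\operatorname{tr}(R\Pi)=0$.

By (12), the posterior law of $R$ is invariant under conjugation by orthogonal maps that fix $\mathcal S$ pointwise. The posterior mean of $R\Pi$ is therefore a multiple of $\Pi$, and it is zero because its trace is zero. So the Bayes risk equals
$$\tau^2\,\mathbb E\sum_{t<n}\|R\Pi y_t\|^2=\tau^2\,\mathbb E\sum_{t<n}\|\Pi y_t\|^2 .$$

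Now condition on $(R,y_{n-1},y_n)$, which determines $\Pi$. By (12), the $2k$ coordinate sequences of $(y_1,\dots,y_{n-2})$ are independent and Gaussian, with a common precision matrix $\Lambda$. Its diagonal entries are $2+\tau^2$, its entries at distance two from the diagonal are $-1$, and all others vanish. The Bayes risk is thus at least $(2k-4)\,\tau^2\operatorname{tr}\Lambda^{-1}$.

The odd times form a decoupled tridiagonal block of $\Lambda$ of size $N=\lceil(n-2)/2\rceil\ge n/3$. Its eigenvalues are
$$\tau^2+4\sin^2\frac{\pi j}{2(N+1)},\qquad j=1,\dots,N.$$
Those with $j\le\tau N$ are at most $(1+\pi^2)\tau^2$. Since $\tau n\ge12$, there are at least $\tau n/4$ of them. Consequently,
$$n\mathcal M\ge\frac{(2k-4)\,\tau n}{4(1+\pi^2)}\ge c\,d\tau n .\qquad∎$$

### 5.2 Proof of Lemma 5

We take $c_1<1<C_1$, so that $\tau<1$. Let $k=\lfloor d/2\rfloor$, let $R$ be a random reflection of $\mathbb R^{2k}$, and set
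$$A=e^{\tau R}=(\cosh\tau)I+(\sinh\tau)R .$$
Let $\mathbb P$ be the joint law of $R$ and the trajectory. Let $U\in\mathbb R^{2k\times k}$ contain the top $k$ right singular vectors of $X$. Projecting the matrix of prediction errors onto the corresponding left singular vectors gives
$$\sum_t\|m_t-Ax_t\|^2\ge\tau^2\sigma_k(X)^2Z^2,\qquad Z=\|\hat N-RU\|_F,\tag{13}$$
where $\hat N$ is a function of the data. We bound $\sigma_k(X)$ and $Z$ from below.

*The singular value.* On the $-1$ eigenspace of $R$, the state consists of $k$ independent scalar autoregressions with coefficient $e^{-\tau}$. The precision form of each, in the variables $y_1,\dots,y_{n-1}$ with $y_0=0$, satisfies
$$\sum_{t=0}^{n-2}(y_{t+1}-e^{-\tau}y_t)^2\le2\tau^2\sum_ty_t^2+2\sum_{t=0}^{n-2}(y_{t+1}-y_t)^2 .$$
Its $j$th smallest eigenvalue is therefore at most $2\tau^2+2(\pi j/n)^2$. So the covariance has at least $\lfloor\tau n\rfloor$ eigenvalues above $1/(22\tau^2)$. It follows that $\sqrt{22}\,\tau\,\sigma_k(X)$ is at least the smallest singular value of a $\lfloor\tau n\rfloor\times k$ standard Gaussian matrix. For large $C_1$, this gives
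$$\mathbb P\big(\sigma_k(X)^2\ge cn/\tau\big)\ge3/4 .\tag{14}$$

*The estimation error.* Let $\mathbb Q$ be the joint law obtained when the noise covariance $I$ is replaced by $e^{\tau R}$, which has determinant one. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=nk(\cosh\tau-1)\le nk\tau^2\le c_1^2d^2 .$$
Under $\mathbb Q$, minus twice the log-likelihood is, up to a constant,
$$\sum_{t=0}^{n-1}\big(x_{t+1}^\top e^{-\tau R}x_{t+1}-2x_t^\top x_{t+1}+x_t^\top e^{\tau R}x_t\big).$$
Since $e^{\tau R}+e^{-\tau R}=2(\cosh\tau)I$, this depends on $R$ only through $Rx_n$.

Condition on the data and on $Rx_n$, and let $\Pi$ project onto $\{x_n,Rx_n\}^\perp$. By the invariance argument of Section 5.1, under $\mathbb Q$ the restriction of $R$ to this subspace is a random reflection of dimension $2k-2$. Thus $Z$ is a $2$-Lipschitz function, in the Frobenius norm, of a Haar element of $SO(2k-2)$. Its second moment is at least $\|\Pi U\|_F^2\ge k-2$.

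An $L$-Lipschitz function on $SO(p)$, with $p\ge3$, deviates from its mean by more than $t$ with probability at most $2\exp(-cpt^2/L^2)$ (Meckes, 2019, Theorem 5.17). For large $d_0$, the conditional mean of $Z$ is therefore at least $\frac34\sqrt k$, and
$$\mathbb Q\big(Z\le\sqrt k/2\big)\le e^{-c_2d^2}$$
for an absolute constant $c_2>0$. Every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$. For small $c_1$ and large $d_0$, we conclude that $\mathbb P(Z\le\sqrt k/2)\le1/4$.

Together with (13) and (14), this shows that the total squared error is at least $c\,d\tau n$ with probability at least $1/2$. ∎

## 6. Conclusion

We determined the minimax in-sample prediction error for linear systems of any given spectral radius, up to absolute constants, and showed that LS attains it. For non-explosive systems, one trajectory gives the same rate as independent data, whatever the norm and Jordan structure of the transition matrix. Beyond spectral radius $1+\Theta(d/n)$, every estimator pays for the explosive modes in the worst case.

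Two questions remain open. We do not know whether the factor $\log(4d/\delta)$ in Theorem 2 can be replaced by an additive confidence term. Our bounds also do not improve when the noise has low rank, where a smaller error may be possible.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Faradonbeh, M.K.S., Tewari, A., and Michailidis, G. (2018). Finite time identification in unstable linear systems. *Automatica*, 96.
- Forster, J. and Warmuth, M.K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64.
- Hsu, D., Kakade, S.M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.
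- Jedra, Y. and Proutiere, A. (2020). Finite-time identification of stable linear systems: Optimality of the least-squares estimator. *IEEE CDC*.
- Lai, T.L. and Wei, C.Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *Journal of Multivariate Analysis*, 13.
- Meckes, E.S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, University of Oxford.
- Phillips, P.C.B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29.
- Pintelon, R., Schoukens, J., and Vandersteen, G. (1997). Frequency domain system identification using arbitrary signals. *IEEE Transactions on Automatic Control*, 42.
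- Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M.I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*.
- Sung, H.K. and Hara, S. (1988). Properties of sensitivity and complementary sensitivity functions in single-input single-output digital control systems. *International Journal of Control*, 48.
- Szentpéteri, S. and Csáji, B.C. (2026). Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436.
- Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
- Tsiamis, A., Ziemann, I., Matni, N., and Pappas, G.J. (2023). Statistical learning theory for control: A finite-sample perspective. *IEEE Control Systems Magazine*, 43.
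- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhou, Y. and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.
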